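\documentclass[aps,jcp,amsmath,amssymb,preprint]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}[1][Proof]{\par\noindent\emph{#1.}\ }{\hfill$\square$\par\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Trel}{T_{\mathrm{rel}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Simulated Tempering as Its Own Thermostat: Exponential Ergodicity for Generic Smooth Periodic Potentials and Its Loss at Infinite Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Integrated tempering sampling (ITS) is the infinite switching limit of simulated tempering molecular dynamics (STMD), and for overdamped dynamics faster switching is known to be better. We show that with inertia the switching has a second effect, which the limit removes: it acts as a thermostat. Consider Newton's equations with the force multiplied by the randomly switched inverse temperature, and with no other noise. In a periodic box this process is ergodic if and only if the potential has no continuous translation symmetry. Here the force need only be locally Lipschitz, and repulsive singularities at collisions are allowed in two or more space dimensions. Convergence is exponential in $L^2$ if the periodic potential is smooth, Morse, and nonconstant on every straight line, as it is for generic smooth pair interactions with the center of mass removed. For such potentials, with switching rate $\nu$ and friction $0\le\gamma\le1$, the relaxation time and the asymptotic variance of the energy estimator have the exact order $\nu^{-1}+\min(\nu,\gamma^{-1})$. The constants depend on the system and are not explicit. At weak friction ITS is therefore slower than STMD with $\nu=1$ by a factor of order $1/\gamma$. The method also shows that every smooth periodic potential is sampled at an exponential rate when one explicit, arbitrarily weak potential is switched on and off.
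\end{abstract}

\maketitle

\section{Introduction}

Newton's equations conserve energy, so a molecular dynamics simulation of the canonical ensemble is normally coupled to a thermostat. When barriers make this dynamics too slow, a tempering scheme is added. The two devices are usually given separate jobs: the thermostat supplies ergodicity, and tempering supplies speed.

In simulated tempering molecular dynamics (STMD) the temperature jumps along a ladder by a Metropolis rule \cite{MP,Lyu}. In the integrated tempering sampling (ITS) of Gao \cite{Gao} the jumps are replaced by one effective potential. You, Li, Lu and Ge \cite{YLLG} identified ITS as the limit of STMD when the switching rate $\nu$ tends to infinity. Following the work on infinite swapping \cite{DLPD}, they showed for overdamped dynamics that the large deviation rate of the empirical measure increases with $\nu$, and concluded that ITS is the more efficient method. Martinsson, Lu, Leimkuhler and Vanden-Eijnden \cite{MLLV} argued for the same limit in underdamped Langevin dynamics. See also \cite{DM} for fast-exchange limits of general Markov processes.

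Molecular simulations have inertia, and the thermostat is often kept weak. Here we determine how the efficiency depends on $\nu$ in that regime. The main finding is that the switching can do the job of the thermostat by itself, although all it does is multiply the force by a number with two or more possible values.

We prove three results.
\begin{enumerate}
\item With no thermostat, STMD in a periodic box is ergodic exactly when the potential has no continuous translation symmetry. This allows locally Lipschitz forces and repulsive collision singularities of codimension at least two. In $\RR^d$ we give a sufficient condition, satisfied by every confining analytic potential having one critical point with distinct nonzero Hessian eigenvalues (Theorem~\ref{thm:erg}).
\item For a smooth periodic Morse potential that is nonconstant on every line, and friction $0\le\gamma\le1$, the relaxation time has the order $\nu^{-1}+\min(\nu,\gamma^{-1})$, up to constants depending on the system (Theorem~\ref{thm:rate}). At weak friction the best switching rate is therefore finite.
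\item The same holds for switching among arbitrary smooth periodic potentials, provided the difference of the first two satisfies those conditions. No further condition on the physical potential is then needed (Theorem~\ref{thm:gen}).
\end{enumerate}

Convergence proofs for dynamics with inertia usually put noise on all the momenta \cite{DMS,Herzog}; see also \cite{Sharma} for a regime-switching variant of Hamiltonian Monte Carlo. The closest precedent that we know for thermalization by one scalar noise is the thermostat of Leimkuhler, Noorizadeh and Theil \cite{LNT}, who proved its ergodicity for harmonic systems with distinct frequencies. There is also a general theory of randomly switched vector fields \cite{BH,BLMZ}, from which we borrow a submersion argument. Its ergodicity criteria require a nondegenerate point that is accessible from every initial state. That fails here, because a system at rest at a critical point never moves.

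Our exponential estimate instead uses microlocal defect measures \cite{Gerard,Tartar}, as in the theory of damped waves \cite{Lebeau}. The idea of obtaining a gap from the absence of an invariant measure on directions goes back to Furstenberg \cite{Furstenberg}. DeWitt and Dolgopyat \cite{DD} have used a related expansion property to prove essential spectral gaps for random volume preserving maps of compact manifolds. The new steps are the exclusion of such measures for mechanical systems, and the control of large momenta without friction. We are not aware of an earlier ergodicity theorem for tempering without a thermostat.

Section~\ref{sec:model} defines the dynamics. Ergodicity is proved in Sec.~\ref{sec:erg}, the rate of convergence is treated in Sec.~\ref{sec:rate}, and the comparison with ITS is made in Sec.~\ref{sec:inf}. Generalizations and examples follow in Secs.~\ref{sec:gen} and~\ref{sec:ex}, and Sec.~\ref{sec:concl} concludes. The longer derivations are in the appendices.

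\section{Simulated tempering with inertia}\label{sec:model}

We use mass-weighted coordinates, and units in which the physical inverse temperature is one. The configuration $x$ lies in a connected open subset $\Omega$ of $\RR^d$ or of a flat $d$-dimensional torus $\TT$. The phase space is $\Gamma=\Omega\times\RR^d$, with points $z=(x,p)$. For a translation invariant particle system in a periodic box, we set the total momentum to zero and identify configurations that differ by a common shift. The result is again a system on a flat torus.

Throughout, the potential $V:\Omega\to\RR$ has a locally Lipschitz gradient and compact sublevel sets. Fix $N\ge2$ inverse temperatures $1=\beta_1>\dots>\beta_N>0$, with $e^{-\beta_NV}$ integrable, and arbitrary weights $n_k>0$. Put
\begin{equation}\label{eq:W}
W_k=\beta_kV-\ln n_k,\qquad H_k=\tfrac12|p|^2+W_k(x).
\end{equation}
We study the force-scaling form of STMD \cite{YLLG,MLLV},
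\begin{equation}\label{eq:st}
\dot x=p,\qquad \dot p=-\nabla W_{k(t)}(x)-\gamma p+\sqrt{2\gamma}\,\eta ,
\end{equation}
where $\eta$ is white noise. The level jumps from $k$ to each neighbor $l=k\pm1$ in the ladder at rate $\nu g_{kl}(x)$, with $g_{kl}=\min(1,e^{W_k-W_l})$. A jump changes neither $x$ nor $p$. When $\gamma=0$ the jumps are the only source of randomness.

The process preserves the probability measure $\mu$ whose part at level $k$ is $\mu_k=Z^{-1}e^{-H_k}\ud z$. Define
\begin{equation}
U=-\ln\sum_ke^{-W_k},\qquad \omega_k=e^{U-W_k},\qquad\text{so that}\quad \nabla U=\sum_k\omega_k\nabla W_k .
\end{equation}
The marginal of $x$ is $\varrho\propto e^{-U}$, and $\omega_k(x)$ is the conditional probability of level $k$. The physical average $\langle a\rangle_{\beta_1}$ of an observable is estimated by
\begin{equation}\label{eq:est}
\widehat a_T=\int_0^Ta(x(t))\,\omega_1(x(t))\ud t\Big/\int_0^T\omega_1(x(t))\ud t .
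\end{equation}
ITS is \eqref{eq:st} with $W_{k(t)}$ replaced by $U$. We call it the case $\nu=\infty$. It has no level variable, and for it $\mu$ means the marginal law of $z$.

Introduce the vector fields
\begin{equation}\label{eq:fields}
X_0=p\cdot\nabla_x,\qquad Y_f=-\nabla f(x)\cdot\nabla_p,\qquad X_k=X_0+Y_{W_k}.
\end{equation}
The flow of $X_0$ is the \emph{free flight} $(x+tp,p)$, and the flow of $Y_V$ is the \emph{kick} $(x,p-t\nabla V(x))$. Since $X_k=X_0+\beta_kY_V$, the fields $X_1,X_2$ have the same linear span as $X_0,Y_V$. The flow $\phi^k_t$ of $X_k$ is complete and preserves both $\ud z$ and $\mu_k$.

Write $F^k=F(\cdot,k)$. Norms and inner products are those of $L^2(\mu)$ unless stated otherwise. The transition semigroup $P_t$ has the generator $L=A+\nu S+\gamma O$, where
\begin{equation}
(AF)^k=X_kF^k,\qquad (SF)^k=\sum_{l=k\pm1}g_{kl}(F^l-F^k),\qquad O=\Delta_p-p\cdot\nabla_p .
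\end{equation}
The operator $A$ is skew-adjoint, and $S$ is self-adjoint with $0\le-S\le4$. Hence
\begin{equation}\label{eq:diss}
-\mathrm{Re}\langle LF,F\rangle=\nu\cD(F)+\gamma\|\nabla_pF\|^2,\qquad
\cD(F)=\sum_{k<N}\int g_{k,k+1}|F^{k+1}-F^k|^2\ud\mu_k .
\end{equation}
For $\gamma=0$ this holds on the domain of $L$, which is that of $A$. We use $\gamma>0$ only for smooth potentials on $\TT$. For such potentials and any $\gamma\ge0$, the bounded smooth functions with bounded derivatives form a core, because the semigroup of $A+\gamma O$ preserves them and $S$ is bounded.

\section{Ergodicity without a thermostat}\label{sec:erg}

We consider two classes of potentials.
\begin{itemize}
\item[(P)] $\Omega=\TT\setminus\Sigma$, where $\Sigma$ is a finite, possibly empty, union of translated subtori of codimension at least two. There is no vector $e\ne0$ with $e\cdot\nabla V\equiv0$.
\item[(G)] $V$ is smooth, and at almost every $x\in\Omega$ the gradients of the functions
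\[
V^{(1)}=V,\qquad V^{(j+1)}=\nabla V\cdot\nabla V^{(j)}
\]
span $\RR^d$.
\end{itemize}
The collision set of particles in two or more space dimensions is a set $\Sigma$ of the kind allowed in (P).

Condition (G) holds if $V$ is analytic and has one critical point whose Hessian eigenvalues $\lambda_i$ are distinct and nonzero. In normal mode coordinates at that point,
\begin{equation}\label{eq:vdm}
V^{(j)}=\mathrm{const}+\tfrac12\sum_i\lambda_i(2\lambda_i)^{j-1}x_i^2+O(|x|^3).
\end{equation}
The leading term of $\det(\nabla V^{(1)},\dots,\nabla V^{(d)})$ is thus $\prod_i\lambda_ix_i$ times a nonzero Vandermonde determinant. A nonzero analytic function vanishes only on a null set.

\begin{theorem}\label{thm:erg}
Let $\gamma=0$ and $0<\nu<\infty$, and assume (P) or (G).

(a) The measure $\mu$ is ergodic. In particular, for every $a\in L^1(e^{-V}\ud x)$ and $\mu$-almost every initial state, $\widehat a_T\to\langle a\rangle_{\beta_1}$ almost surely.

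(b) If $V$ is smooth on $\Omega$, then from $\mu$-almost every initial state the law at time $t$ converges to $\mu$ in total variation.
\end{theorem}

The symmetry condition in (P) is also necessary, since $e\cdot\nabla V\equiv0$ makes $e\cdot p$ a conserved quantity.

The proof uses no information about the ergodic properties of the flows $\phi^k$. A function conserved by two of them is conserved by free flight, and free flight can be solved.

\begin{lemma}\label{lem:fun}
Assume (P). Suppose $F\in L^2_{\mathrm{loc}}(\TT\times\RR^d)$ satisfies $X_0F=i\alpha F$ and $Y_VF=0$ as distributions on $\Gamma$, with $\alpha\in\RR$. Then $F$ is constant.
\end{lemma}

\begin{pf}
For each $p$ the set $\Sigma+\RR p$ is null, by the codimension assumption. So for each $t$, the points whose free flight up to time $t$ avoids $\Sigma$ form an open set of full measure. Transporting test functions supported in that set gives $F(x+tp,p)=e^{i\alpha t}F(x,p)$ almost everywhere.

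For almost every $p$, the Fourier coefficients in $x$ therefore satisfy $(q\cdot p-\alpha)\widehat F_q(p)=0$ for all $q$ in the dual lattice. If $q\ne0$, the first factor vanishes only on a hyperplane. Thus $F$ depends only on $p$. The second equation now says that $\nabla V(x)\cdot\nabla_pF=0$ for every $x\in\Omega$, and the vectors $\nabla V(x)$ span $\RR^d$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:erg}(a)]
It suffices to show that a bounded $F$ with $LF=0$ is constant. By \eqref{eq:diss}, $\cD(F)=0$, so $F$ does not depend on $k$. Then $X_1F=X_2F=0$, and hence $X_0F=Y_VF=0$ as distributions. Under (P) we apply Lemma~\ref{lem:fun}.

Under (G) we use the commutators
\begin{equation}\label{eq:br}
[X_0,Y_f]=\nabla f\cdot\nabla_x-(\nabla^2f\,p)\cdot\nabla_p,\qquad
\bigl[[X_0,Y_f],Y_g\bigr]=Y_{\nabla f\cdot\nabla g}.
\end{equation}
They give $Y_{V^{(j)}}F=0$ for all $j$. Thus $F$ is independent of $p$ for $x$ in an open set of full measure. The equation $X_0F=0$ then gives $\nabla_xF=0$ on the connected set $\Omega$.

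The statement about $\widehat a_T$ is Birkhoff's theorem, applied to the two integrals in \eqref{eq:est}.
\end{pf}

Part (b) is proved in Appendix~\ref{app:tv}.

\section{Rate of convergence}\label{sec:rate}

For the rate we impose the following condition.
\begin{itemize}
\item[(M)] $V$ is smooth on $\Omega=\TT$, its Hessian is invertible at every critical point, and $t\mapsto V(x+tv)$ is nonconstant for every $x\in\TT$ and $v\ne0$.
\end{itemize}
This implies (P). It holds for generic smooth pair interactions, as shown in Sec.~\ref{sec:ex}.

Let $\|P_t\|_0$ be the norm of $P_t$ on functions of mean zero. The relaxation time is
\[
\Trel=\inf\{t:\|P_t\|_0\le e^{-1}\}.
\]
When it is finite, the time average of a real $f\in L^2(\mu)$ of mean zero satisfies a central limit theorem in the stationary process \cite{Bhat}, with asymptotic variance
\begin{equation}\label{eq:sigma}
\sigma^2(f)=2\int_0^\infty\langle P_tf,f\rangle\ud t\le4\,\Trel\|f\|^2 .
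\end{equation}
The asymptotic variance of the energy estimator $\widehat V_T$ is $\sigma^2(f_V)$, where $f_V=\omega_1(V-\langle V\rangle_{\beta_1})/\mu(\omega_1)$.

\begin{theorem}\label{thm:rate}
Assume (M). For $0<\nu\le\infty$ and $0\le\gamma\le1$, with $(\nu,\gamma)\ne(\infty,0)$, put
\begin{equation}
\theta=\nu^{-1}+\min(\nu,\gamma^{-1}).
\end{equation}
There are constants $c,C>0$, depending on the potential, the torus, the ladder and the weights but not on $\nu$ or $\gamma$, such that
\begin{equation}\label{eq:main}
\|P_t\|_0\le e^{\pi/2-ct/\theta},\qquad c\,\theta\le\Trel\le C\theta ,
\end{equation}
and $c\,\theta\le\sigma^2(f_V)\le C\theta$.
\end{theorem}

In particular, Newton's equations with a switched force converge exponentially fast, in a time of order $\nu+\nu^{-1}$.

Some condition beyond (P) is needed for this. Suppose $V$ is constant on an open set. Take $F=\chi(x)g(p/\epsilon)$, where $\chi$ and $g$ are smooth and compactly supported, $\chi$ is supported in that set, and $g$ is odd. For $\gamma=0$ we get $\|LF\|\le C\epsilon\|F\|$, so $\Trel=\infty$.

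The main difficulty in Theorem~\ref{thm:rate} is that switching does not smooth functions of $z$. A sequence of functions could become more and more nearly invariant by oscillating on finer and finer scales. Such a sequence leaves behind a measure that records the location and the direction of the oscillations. We now show that no such measure can be invariant.

Write covectors as $(\kappa,\xi)$, dual to $(x,p)$, and let $S^*\Gamma$ be the bundle of nonzero covectors modulo positive multiples. A vector field $X$ on $\Gamma$ has a canonical lift $\widehat X$ to $S^*\Gamma$. The lifted free flight and kick send $(x,p,\kappa,\xi)$ to
\begin{equation}\label{eq:lift}
(x+tp,\;p,\;\kappa,\;\xi-t\kappa)\qquad\text{and}\qquad
\bigl(x,\;p-t\nabla V(x),\;\kappa+t\nabla^2V(x)\xi,\;\xi\bigr).
\end{equation}
We call a nonnegative Radon measure $m$ on $S^*\Gamma$ \emph{$X$-invariant} if $\int\widehat Xb\ud m=0$ for all $b\in C_c^\infty(S^*\Gamma)$. This condition is linear in $X$. For a complete smooth field it is equivalent to invariance under the lifted flow.

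\begin{lemma}\label{lem:meas}
Assume (M). If $m$ is $X_0$-invariant and $Y_V$-invariant, then $m=0$.
\end{lemma}

\begin{pf}
The part of $S^*\Gamma$ over $\{|p|\le R\}$ is compact and is preserved by free flight. Therefore
\[
\int_{|p|\le R}\frac{|\kappa|}{|(\kappa,\xi)|}\ud m=\int_{|p|\le R}\frac{|\kappa|}{|(\kappa,\xi-t\kappa)|}\ud m .
\]
The right side tends to zero as $t\to\infty$, by dominated convergence. So $\kappa=0$ and $\xi\ne0$ on the support of $m$. The support is also preserved by kicks, and \eqref{eq:lift} then forces $\nabla^2V(x)\xi=0$ on it.

Suppose $m\ne0$, and let $K\subset\TT$ be the closure of the set of positions occurring in the support. The Hessian is singular at every point of $K$. If $(x,p)$ occurs in the support, a kick of duration $s/t$ followed by a flight of duration $t$ leads to the position $x+tp-s\nabla V(x)$. Letting $t\to0$ gives $x-s\nabla V(x)\in K$. By continuity this holds for every $x\in K$ and $s\in\RR$. A minimizer of $V$ on $K$ is therefore a critical point of $V$. Its Hessian is singular, contrary to (M).
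\end{pf}

Since $X_1,X_2$ have the same span as $X_0,Y_V$, the two lemmas give the following properties.
\begin{itemize}
\item[(R1)] If $F\in L^2_{\mathrm{loc}}(\Gamma)$ and $X_1F=X_2F=i\alpha F$ with $\alpha\in\RR$, then $F$ is constant.
\item[(R2)] No nonzero Radon measure on $S^*\Gamma$ is both $X_1$-invariant and $X_2$-invariant.
\end{itemize}
A nearly invariant sequence could still escape to large momenta. This is prevented by the last condition in (M): a fast trajectory sees a varying potential, and the Metropolis rule then removes energy on average. Appendix~\ref{app:rate} makes this precise and proves the upper bounds of Theorem~\ref{thm:rate}. The lower bounds are proved next.

\section{Infinite switching limit}\label{sec:inf}

Let $\cE=\frac12|p|^2+U(x)$ be the energy of ITS, and let $\Pi$ denote conditional expectation given $z$. Then $S\cE=0$, and
\begin{equation}
(A\cE)^k=p\cdot\nabla(U-W_k),\qquad \Pi A\cE=0 .
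\end{equation}
Apart from friction, $\cE$ changes only through the fluctuation of the level about its conditional mean. Fast switching averages this fluctuation out.

For a real function $h$ in the core,
\[
\langle Lh,\cE\rangle=-\langle h-\Pi h,A\cE\rangle-\gamma\langle\nabla_ph,p\rangle,\qquad
\langle Lh,\one_{k=1}\rangle=\nu\langle Sh,\one_{k=1}\rangle .
\]
Under (M) all the $g_{kl}$ and $\omega_k$ are bounded below, so $\|h-\Pi h\|^2\le C\cD(h)$. The Cauchy--Schwarz inequality and \eqref{eq:diss} give
\[
\langle Lh,\cE\rangle^2\le C(\nu^{-1}+\gamma)\langle-Lh,h\rangle,\qquad
\langle Lh,\one_{k=1}\rangle^2\le C\nu\langle-Lh,h\rangle .
\]
These inequalities extend to the domain of $L$. Take $h=\int_0^\infty P_tf\ud t$, which exists by the upper bound. Then $-Lh=f$ and $\sigma^2(f)=2\langle-Lh,h\rangle$, so
\begin{equation}\label{eq:lower}
\sigma^2(f)\ge c\,\frac{\langle f,\cE\rangle^2}{\nu^{-1}+\gamma},\qquad
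\sigma^2(f)\ge c\,\frac{\langle f,\one_{k=1}\rangle^2}{\nu}.
\end{equation}
For ITS the first bound holds with $\nu^{-1}=0$, since its Hamiltonian flow conserves $\cE$, and the second is not needed.

For the energy estimator,
\[
\langle f_V,\cE\rangle=\mathrm{Cov}_{\beta_1}(V,U)>0,\qquad
\langle f_V,\one_{k=1}\rangle=\mathrm{Cov}_{\beta_1}(V,\omega_1)<0,
\]
because $U$ is a strictly increasing function of $V$, and $\omega_1$ is a strictly decreasing one. Hence $\sigma^2(f_V)\ge c\theta$. By \eqref{eq:sigma}, also $\Trel\ge c\theta$. This proves the lower bounds of Theorem~\ref{thm:rate}.

We can now compare the two methods under (M). At $\nu=1$ the relaxation time of STMD stays bounded as $\gamma\to0$, whereas that of ITS grows like $1/\gamma$. The same is true of the variance of $\widehat V_T$. If $\gamma<c/(2C)$, every rate that does at least as well as $\nu=1$ lies in the fixed interval $[c/(2C),\,2C/c]$. At $\gamma=0$, ITS conserves $\cE$ and is not ergodic. Its energy estimator is then inconsistent on a set of initial states of positive measure, since $\langle f_V,\cE\rangle\ne0$.

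This does not conflict with the overdamped result of \cite{YLLG}. There the motion at a fixed temperature is reversible, and the rate functional splits into a term for the motion and $\nu$ times a term for the switching. With inertia and weak friction the variance is not monotone in $\nu$. The first bound in \eqref{eq:lower} indicates why: fast switching enters as an extra friction of order $1/\nu$, and ITS sets this friction to zero.

\section{Generalizations}\label{sec:gen}

The process of Sec.~\ref{sec:model} makes sense for arbitrary potentials $W_k$, not only those in \eqref{eq:W}. This is the expanded ensemble method \cite{Lyu}, and it includes schemes that temper only part of the energy. Free flight need no longer be a linear combination of $X_1$ and $X_2$, but it can be recovered at large momenta.

\begin{theorem}\label{thm:gen}
Let $W_1,\dots,W_N$ be smooth on $\TT$, and suppose that $W_1-W_2$ satisfies (M). Then \eqref{eq:main} holds for the same range of $\nu$ and $\gamma$, with constants depending only on the torus and the $W_k$.
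\end{theorem}

The proof is in Appendix~\ref{app:gen}. For an application, let $\vartheta_1,\dots,\vartheta_d\in\RR/2\pi\mathbb Z$ be linear angular coordinates on $\TT$. Let $W_1$ be \emph{any} smooth potential, let $\epsilon\ne0$, and put
\begin{equation}\label{eq:univ}
W_2=W_1+\epsilon\sum_{j=1}^d2^{-j}\cos\vartheta_j .
\end{equation}
The sum has nondegenerate critical points. Along a line, its terms with a given nonzero absolute frequency cannot cancel, because the largest amplitude exceeds the sum of the others. So it satisfies (M). Switching this one perturbation on and off, with $\gamma=0$, therefore gives exponential convergence in $L^2$, and \eqref{eq:est} recovers the Gibbs averages of $W_1$. This holds however small $\epsilon$ is, and whatever conserved quantities or invariant tori the unperturbed system has. The rate depends on $\epsilon$ and $W_1$.

In practice switches are often attempted at a fixed interval $\tau$, proposing $k\pm1$ with equal probability and rejecting moves off the ladder. For $\gamma=0$ and under (P) or (G), the resulting chain is ergodic for all but countably many $\tau$. Its transition operator is $e^{\tau A}Q$ with $Q=I+S/2$. For each $x$ the matrix $Q$ is reversible, irreducible and aperiodic. A bounded invariant function has $\|QF\|=\|F\|$, so it is independent of $k$ and satisfies $e^{\tau A}F=F$. Since $A$ has countably many eigenvalues, for all but countably many $\tau$ it has no nonzero eigenvalue in $2\pi i\mathbb Z/\tau$. Then $AF=0$, and the proof of Theorem~\ref{thm:erg}(a) applies.

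\section{Examples}\label{sec:ex}

The first two examples are the test systems of \cite{YLLG}, here with $\gamma=0$ and $0<\nu<\infty$.

\subsection{Double well with harmonic modes}

On $\RR^D$ let
\[
V=(1-x_0^2)^2-\tfrac14x_0+\tfrac12\sum_{i=1}^{D-1}\lambda_ix_i^2,\qquad \lambda_i>0 .
\]
Then STMD is ergodic if and only if the $\lambda_i$ are distinct. If $\lambda_i=\lambda_j$ with $i\ne j$, then $x_ip_j-x_jp_i$ is conserved. Otherwise we check (G). The function $V^{(j)}$ is a polynomial of degree $2j+2$ in $x_0$, plus the quadratic form \eqref{eq:vdm} in the other variables. In $\det(\nabla V^{(1)},\dots,\nabla V^{(D)})$ the highest power of $x_0$ comes from $V^{(D)}$ alone. Its coefficient is a nonzero multiple of $\prod_{i\ge1}x_i\prod_{i<j}(\lambda_j-\lambda_i)$, so the determinant is a nonzero polynomial.

\subsection{Dimer in solvent}

Take at least three particles in a periodic box of dimension at least two. All pairs but one interact by the Weeks--Chandler--Andersen potential, with range less than half the box. The remaining pair has any periodic bond potential with Lipschitz gradient, such as the double well of \cite{YLLG} smoothed where the periodic distance is not differentiable.

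Condition (P) holds after the center of mass is removed. Indeed, suppose $e\cdot\nabla V\equiv0$. Then $V$ is constant on almost every line of direction $e$, and by continuity the set $\Sigma=\{V=\infty\}$ is invariant under translation along $e$. This forces $e_i=e_j$ for every repelling pair, so $e$ is a common shift. By Theorem~\ref{thm:erg}(a), switching between any two temperatures gives the correct canonical averages. The same argument applies to a Lennard-Jones fluid with a smooth cutoff, for which part (b) holds as well.

\subsection{Soft particles}

For $n\ge2$ identical particles in a cubic periodic box, let $V_\varphi=\sum_{i<j}\varphi(x_i-x_j)$, where $\varphi$ is smooth, even and periodic. We regard $V_\varphi$ as a function on the torus with the center of mass removed.

\begin{proposition}\label{prop:pair}
For each $n$, condition (M) holds for an open dense set of such $\varphi$ in the $C^\infty$ topology.
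\end{proposition}

Thus the permutation symmetry of a fluid does not obstruct Theorem~\ref{thm:rate}. The proof is in Appendix~\ref{app:pair}.

\section{Conclusion}\label{sec:concl}

Under (P) or (G), random switching of the temperature is enough to make Newtonian dynamics sample the tempered ensemble. Under (M) it does so exponentially fast, and the relaxation time is known up to constants for every switching rate and every friction $\gamma\le1$. ITS keeps the effective potential of STMD but loses its thermostat, so at weak friction a finite rate is better by a factor of order $1/\gamma$.

The upper bounds come from a compactness argument. They give no information on the dependence on the number of particles or on barrier heights, and hence no numerical value for the friction below which STMD wins. We have not proved a rate for singular potentials or in $\RR^d$, and we have not treated the error of a time discretization.

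\appendix

\section{Convergence in total variation}\label{app:tv}

Here $V$ is smooth and $\gamma=0$. A \emph{word} is a finite composition $\Phi$ of maps $\phi^1_t$ and $\phi^2_t$. It is \emph{forward} if all its times are nonnegative, and \emph{rational} if they are all rational. Put $\Phi^*Y_V(z)=D\Phi(z)^{-1}Y_V(\Phi z)$ and
\[
\Lambda(z)=\mathrm{span}\{\Phi^*Y_V(z):\Phi\text{ forward}\}.
\]

\emph{Step 1: $\Lambda(z)=\RR^{2d}$ almost everywhere.}
For $t\ge0$ we have $D\phi_t^k(z)^{-1}\Lambda(\phi^k_tz)\subset\Lambda(z)$. The function $\dim\Lambda$ is lower semicontinuous, and $\phi^k_t$ preserves the finite measure $\mu_k$. So the inclusion is an equality almost everywhere. For almost every $z$, it follows that $\Lambda(z)$ contains $\Phi^*Y_V(z)$ for every rational word, with times of either sign. By continuity this extends to every word.

Under (G), differentiate with respect to the times at zero. Then $\Lambda(z)$ contains the value at $z$ of every iterated bracket of $Y_V$ with $X_1$ and $X_2$. By \eqref{eq:br} it contains the values of $Y_{V^{(j)}}$ and $[X_0,Y_{V^{(j)}}]$, which span $\RR^{2d}$ almost everywhere.

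Under (P), for almost every $z$ the line $x+\RR p$ avoids $\Sigma$, and each of its rays is dense. Since $X_0$ is a linear combination of $X_1$ and $X_2$, the Lie--Trotter formula expresses free flight near $z$ as a $C^1$ limit of words. So $\Lambda(z)$ contains $(t\nabla V(x+tp),-\nabla V(x+tp))$ for all $t$. A covector annihilating $\Lambda(z)$ then satisfies
\[
(t\kappa-\xi)\cdot\nabla V(x+tp)=0\qquad\text{for all }t .
\]
Given $y\in\Omega$, divide by $t$ and let $t\to\infty$ along times with $x+tp\to y$. This gives $\kappa\cdot\nabla V(y)=0$, so $\kappa=0$ by (P). Then $\xi\cdot\nabla V\equiv0$, so $\xi=0$.

\emph{Step 2: an absolutely continuous component.}
This is the submersion argument of \cite{BH,BLMZ}. For almost every $z$, Step 1 holds at $\Phi z$ for every rational word $\Phi$. Any rational forward word can therefore be prolonged to another one whose vector $\Phi^*Y_V(z)$ lies outside a given proper subspace. Repeating this $2d$ times gives one trajectory, of rational duration $T>0$, with $2d$ marked times whose vectors form a basis.

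Insert visits of length zero so that the trajectory starts at any prescribed level, moves between neighboring levels, and has a switch at each marked time. The derivative of its endpoint with respect to a switching time is a nonzero multiple of $Y_V$, transported from the switching point to the end. So the endpoint map has rank $2d$. It keeps this rank when the switching times are perturbed to be distinct and inside $(0,T)$. These times have a positive density, as all the $g_{kl}$ are positive. Hence, for $\mu$-almost every state $y=(z,k)$, some $P_T(y,\cdot)$ with rational $T$ has a nonzero absolutely continuous part.

\emph{Step 3: convergence.}
A Markov semigroup on densities is called partially integral if at some time it dominates a nonzero nonnegative integral operator. Pich\'or and Rudnicki \cite[Theorem~2]{PR} proved that if such a semigroup has a unique invariant density, and this density is positive almost everywhere, then every density converges to it in $L^1$. By Step 2 and part (a), this gives convergence from every absolutely continuous initial law.

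It remains to show that the singular part $P_t^{\mathrm s}(y,\cdot)$ of the transition law disappears. Its mass $s_t(y)$ decreases to a limit $s(y)$, since absolutely continuous laws stay absolutely continuous. The Markov property gives
\[
s(y)\le\int P^{\mathrm s}_t(y,\mathrm dy')\,s(y')\le P_ts(y).
\]
By invariance of $\mu$ and ergodicity, $s$ equals a constant $s_*$ almost everywhere, and $s_*<1$ by Step 2. For almost every $y$, the law $P_t(y,\cdot)$ does not charge the fixed null set $\{s\ne s_*\}$. Thus $s_*\le s_t(y)s_*$. Letting $t\to\infty$ through integers gives $s_*\le s_*^2$, so $s_*=0$. This proves Theorem~\ref{thm:erg}(b).

\section{Derivation of the upper bound}\label{app:rate}

In this appendix the $W_k$ are any smooth functions on $\TT$. We assume only (R1), (R2), and that $W_1-W_2$ is nonconstant on every line. The norms of the spaces $L^2(\mu_k)$ are all equivalent.

Wei's form of the Gearhart--Pr\"uss theorem \cite[Theorem~1.3]{Wei} states the following. If $L$ generates a contraction semigroup on a Hilbert space, and $\|(L-i\alpha)F\|\ge\delta\|F\|$ for all real $\alpha$ and all $F$ in its domain, then $\|e^{tL}\|\le e^{\pi/2-\delta t}$. In view of this and \eqref{eq:sigma}, it suffices to prove
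\begin{equation}\label{eq:res}
\|F\|\le C\theta\,\|(L-i\alpha)F\|
\end{equation}
for complex $F$ of mean zero in the core.

Suppose that \eqref{eq:res} fails. Then there are parameters $\nu_n,\gamma_n,\alpha_n$, and functions $F_n$ of mean zero with $\|F_n\|=1$, such that $r_n=(L_n-i\alpha_n)F_n$ satisfies $\epsilon_n:=\theta_n\|r_n\|\to0$. By \eqref{eq:diss},
\begin{equation}\label{eq:small}
\nu_n\cD(F_n)+\gamma_n\|\nabla_pF_n\|^2\le\epsilon_n/\theta_n .
\end{equation}
Since $\theta\ge\max(1,\nu^{-1})$, we obtain
\begin{equation}\label{eq:three}
r_n\to0,\qquad F_n^k-F_n^l\to0,\qquad\gamma_n\|\nabla_pF_n\|^2\to0 .
\end{equation}
We pass to subsequences without comment, and distinguish two cases.

\subsection{The case $\gamma_n\nu_n\le1$}

Here $\theta_n\ge\nu_n$, so $\|\nu_nSF_n\|^2\le4\nu_n^2\cD(F_n)\le4\epsilon_n$. For each $k$, therefore,
\begin{equation}\label{eq:quasi}
(X_k+\gamma_nO-i\alpha_n)F_n^k\to0\qquad\text{in }L^2(\mu_k).
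\end{equation}

\emph{Step 1: the weak limit is zero.}
The $F_n^k$ have a common weak limit $F$, and $\gamma_nOF_n^k\to0$ as distributions by \eqref{eq:three}. Test \eqref{eq:quasi} against a function in $C_c^\infty(\Gamma)$. If $|\alpha_n|\to\infty$, this gives $F=0$. If $\alpha_n\to\alpha$, it gives $X_1F=X_2F=i\alpha F$. Then $F$ is constant by (R1), and it has mean zero.

\emph{Step 2: no mass escapes to large momenta.}
Let $\psi$ be real and smooth, with $\psi$, $\nabla_p\psi$ and $X_k\psi$ bounded. Pair \eqref{eq:quasi} with $\psi F_n^k$ and take the real part. The term with $\alpha_n$ drops out. The term with $O$ is bounded by $C\gamma_n(\|\nabla_pF_n\|+1)\|\nabla_pF_n\|$, which tends to zero. Hence
\begin{equation}\label{eq:flux}
\int(X_k\psi)\,|F_n^k|^2\ud\mu_k\to0 .
\end{equation}
By \eqref{eq:three} we may replace $F_n^k$ by $F_n^1$ here.

We have $\mu_2=w\mu_1$ with $w=e^{W_1-W_2}$. For a unit vector $v$, write $\partial_v=v\cdot\nabla_x$ and $h=(\partial_vw)^2$. On a torus the closure of a ray contains the whole line, so $w$ is nonconstant on every ray. By compactness there are $\ell,\delta>0$ with
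\[
\bar h(x,v):=\frac1\ell\int_0^\ell h(x+sv,v)\ud s\ge\delta\qquad\text{for all }x,v .
\]
Define
\[
u_1=w\,\partial_vw+\int_0^\ell\Bigl(1-\frac s\ell\Bigr)h(x+sv,v)\ud s,\qquad u_2=-\partial_vw .
\]
Applying $\partial_v$ to the integral gives $\bar h-h$. Consequently
\begin{equation}
\partial_vu_1+w\,\partial_vu_2=\bar h\ge\delta .
\end{equation}

Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $[0,1]$, and $\chi=1$ on $[2,\infty)$. For $R\ge1$ put
\[
\psi_k=\chi(|p|/R)\,\frac{u_k(x,p/|p|)}{|p|},\qquad k=1,2 .
\]
Then $X_0\psi_k=\chi(|p|/R)\,\partial_vu_k$ and $|\nabla_p\psi_k|\le CR^{-2}$. These functions are admissible in \eqref{eq:flux}, and
\[
X_1\psi_1+wX_2\psi_2\ge\delta\chi(|p|/R)-CR^{-2}.
\]
Adding \eqref{eq:flux} for $k=1$ and $k=2$ yields
\begin{equation}\label{eq:tight}
\limsup_n\int_{|p|\ge2R}|F_n^1|^2\ud\mu_1\le CR^{-2}.
\end{equation}

\emph{Step 3: no mass escapes to fine scales.}
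Write $(\cdot,\cdot)$ for the pairing with respect to $\ud z$. We use the existence theorem for defect measures \cite{Gerard,Tartar}. Since $F_n^1\to0$ weakly in $L^2_{\mathrm{loc}}$, there are a subsequence and a nonnegative Radon measure $m$ on $S^*\Gamma$ such that
\begin{equation}\label{eq:defect}
(BF_n^1,F_n^1)\to\int b\ud m
\end{equation}
for every classical pseudodifferential operator $B$ of order zero with compactly supported kernel and principal symbol $b$. By \eqref{eq:three}, the sequence $F_n^2$ has the same measure.

The commutator $[X_k,B]$ has order zero and principal symbol $\widehat X_kb$. Put $q_n=(X_k-i\alpha_n)F_n^k$. Since $X_k-i\alpha_n$ is skew-symmetric for $\ud z$,
\begin{equation}\label{eq:comm}
([X_k,B]F^k_n,F^k_n)=-(BF_n^k,q_n)-(q_n,B^*F_n^k).
\end{equation}
By \eqref{eq:quasi}, $q_n=-\gamma_nOF_n^k+o(1)$ in $L^2_{\mathrm{loc}}$. The operators $[\nabla_p,B]$ and $[\nabla_p,B^*]$ are bounded on $L^2$. One integration by parts therefore bounds the right side of \eqref{eq:comm} by
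\[
C\gamma_n(\|\nabla_pF_n\|+1)\|\nabla_pF_n\|+o(1),
\]
which tends to zero. So $m$ is $X_1$-invariant and $X_2$-invariant, and $m=0$ by (R2).

Taking for $B$ a multiplication operator shows that $F_n^1\to0$ in $L^2_{\mathrm{loc}}$. With \eqref{eq:tight} and \eqref{eq:three} this gives $\|F_n\|\to0$, a contradiction.

\subsection{The case $\gamma_n\nu_n>1$}

In this range friction does the work, and we use a resolvent version of the argument of \cite{DMS}. It covers $\nu_n=\infty$ on deleting $S$ and $\cD$ and putting $A=X_0+Y_U$.

Now $\theta_n\ge\gamma_n^{-1}$, so \eqref{eq:small} gives $\nabla_pF_n\to0$. Let $f_n=\EE[F_n\mid x]$, which has mean zero. The Gaussian Poincar\'e inequality and \eqref{eq:three} give $F_n-f_n\to0$. Hence $\|f_n\|\to1$, and $J_n:=\EE[pF_n\mid x]\to0$ in $L^2(\varrho)$.

Let $\nabla^*$ be the adjoint of $\nabla$ in $L^2(\varrho)$. Solve
\[
\nabla^*\nabla u_n=f_n,\qquad\nabla^*\nabla\zeta_n=\nabla^*J_n
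\]
on $\TT$, with solutions of mean zero. By elliptic regularity $u_n$ is bounded in $H^2$, and $\zeta_n\to0$ in $H^1$. The function $\Psi_n=p\cdot\nabla u_n$ satisfies
\[
S\Psi_n=0,\qquad O\Psi_n=-\Psi_n,\qquad\|A\Psi_n\|\le C,\qquad\EE[A\Psi_n\mid x]=-f_n ,
\]
and $\langle F_n,\Psi_n\rangle=\langle J_n,\nabla u_n\rangle=\langle\zeta_n,f_n\rangle$. Pairing $r_n$ with $\zeta_n$ and with $\Psi_n$ gives
\begin{align*}
\langle r_n,\zeta_n\rangle&=-\langle J_n,\nabla\zeta_n\rangle-i\alpha_n\langle f_n,\zeta_n\rangle,\\
\langle r_n,\Psi_n\rangle&=\|f_n\|^2-\langle F_n-f_n,A\Psi_n\rangle-(\gamma_n+i\alpha_n)\langle\zeta_n,f_n\rangle .
\end{align*}
The first identity shows that $\alpha_n\langle f_n,\zeta_n\rangle\to0$. The second then shows that $\|f_n\|\to0$, a contradiction. This proves \eqref{eq:res}.

\section{Switching between general potentials}\label{app:gen}

We prove Theorem~\ref{thm:gen}. Put $V=W_1-W_2$, so that $X_1,X_2$ have the same span as $X_1,Y_V$. By Appendix~\ref{app:rate}, the upper bounds follow once (R1) and (R2) are established. The lower bound then follows from \eqref{eq:sigma} and \eqref{eq:lower}, applied to the centered versions of $\cE$ and $\one_{k=1}$. The derivation of \eqref{eq:lower} did not use the form \eqref{eq:W}.

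The dilation $\delta_R(x,p)=(x,p/R)$ carries $Y_V$ to $R^{-1}Y_V$, and $X_1$ to $RX^R$, where
\[
X^R=X_0+R^{-2}Y_{W_1}.
\]
As $R\to\infty$ we return to the setting of Lemmas~\ref{lem:fun} and~\ref{lem:meas}. The next lemma ensures that invariant objects have nonzero limits.

\begin{lemma}\label{lem:doub}
There are $C$ and $R_0$ such that every Radon measure $\lambda$ on $\Gamma$ preserved by the flows of $X_1$ and $Y_V$ satisfies
\[
\lambda(|p|\le2R)\le C\lambda(|p|\le R)\qquad\text{for }R\ge R_0 .
\]
\end{lemma}

\begin{pf}
Fix $z\in\Gamma$, and consider the closure of its orbit under free flights and kicks. On this closed set $|p|$ attains its minimum, say at $(x,p)$. Every $(x+tp,p)$ is also a minimizer. No kick can reduce $|p|$ there, so $p\cdot\nabla V(x+tp)=0$ for all $t$. By (M), $p=0$.

Hence some finite composition of flights and kicks maps a compact neighborhood of $z$ into $\{|p|<1/2\}$. Cover $\{|p|\le2\}$ by $C$ such neighborhoods. Replace each flight by the flow of $X^R$ for the same time. For large $R$ the new compositions map the neighborhoods into $\{|p|\le1\}$. They are diffeomorphisms preserving $(\delta_R)_*\lambda$, which proves the claim.
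\end{pf}

\emph{Proof of (R2).}
Suppose $m\ne0$ is $X_1$-invariant and $Y_V$-invariant. Push it forward by the lift of $\delta_R$, and normalize it to have mass one over $\{|p|\le1\}$. This is possible for large $R$. The resulting measures are $X^R$-invariant and $Y_V$-invariant. By Lemma~\ref{lem:doub}, applied to the projection of $m$ to $\Gamma$, they are uniformly bounded on compact sets. A subsequence converges vaguely to a measure with mass at least one over $\{|p|\le1\}$. The limit is $X_0$-invariant and $Y_V$-invariant, which contradicts Lemma~\ref{lem:meas}.

\emph{Proof of (R1).}
Let $F\ne0$ in $L^2_{\mathrm{loc}}$ satisfy $X_1F=i\alpha F$ and $Y_VF=0$. Then both flows preserve $|F|^2\ud z$. Let $F_R$ be $F(x,Rp)$ divided by its norm in $L^2(\{|p|\le1\},\ud z)$. By Lemma~\ref{lem:doub}, these functions are bounded in $L^2_{\mathrm{loc}}$ for large $R$. They satisfy
\[
Y_VF_R=0,\qquad X^RF_R=i\alpha R^{-1}F_R\to0\quad\text{in }L^2_{\mathrm{loc}} .
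\]
Every sequence $R\to\infty$ has a subsequence along which $F_R$ converges weakly. By Lemma~\ref{lem:fun} the limit is a constant $c_*$.

We claim that the convergence is strong. We have $Y_V(F_R-c_*)=0$ and $X^R(F_R-c_*)\to0$. Moreover $[X^R,B]\to[X_0,B]$ in operator norm, for $B$ as in \eqref{eq:defect}. The calculation \eqref{eq:comm} shows that any defect measure of $F_R-c_*$ is $X_0$-invariant and $Y_V$-invariant. It vanishes by Lemma~\ref{lem:meas}. Thus $F_R\to c_*$ in $L^2_{\mathrm{loc}}$, and the normalization gives $c_*\ne0$.

Suppose $\alpha\ne0$. For $g\in C_c^\infty(\RR)$, the function $g(H_1/R^2)$ has compact support and is annihilated by $X_1$. So $\int Fg(H_1/R^2)\ud z=0$. Rescaling and passing to the limit gives $c_*\int g(|p|^2/2)\ud z=0$ for all $g$, which is impossible.

So $\alpha=0$, and $F$ is invariant under both flows. If it is not constant, there is an invariant set $I$ such that neither $I$ nor its complement is null. Apply the claim to $\one_I$. Along a subsequence, the fraction of the volume of $\{|p|\le R\}$ occupied by $I$ tends to one. Along a further subsequence the same holds for the complement of $I$, a contradiction. This proves (R1) and Theorem~\ref{thm:gen}.

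\section{Generic pair interactions}\label{app:pair}

We prove Proposition~\ref{prop:pair}. Write $x_{ij}=x_i-x_j$. A tangent vector $u$ of the reduced torus is nonzero exactly when some $u_{ij}\ne0$. We show that each of the two conditions in (M) holds on an open dense set.

\emph{Lines.}
Fix $x$ and a unit vector $v$, and choose a pair with $v_{ij}\ne0$. Put $t_0=0$. Choose $t_1,\dots,t_{2d}\in(0,1)$ successively, so that $y_a=x_{ij}+t_av_{ij}$ differs from all the points $\pm(x_{kl}+t_bv_{kl})$ with $b<a$. Let $\varphi_a\ge0$ be an even bump function that is positive at $y_a$ and vanishes at those points. The matrix
\[
\bigl(V_{\varphi_a}(x+t_bv)-V_{\varphi_a}(x)\bigr)_{1\le a,b\le2d}
\]
is triangular with positive diagonal. It stays invertible on a compact neighborhood $\mathcal N$ of $(x,v)$.

Fix $\varphi$. For each $(x',v')\in\mathcal N$ there is exactly one $c\in\RR^{2d}$ for which the potential of $\varphi+\sum_ac_a\varphi_a$ takes equal values at all the points $x'+t_bv'$. This $c$ depends smoothly on $(x',v')$. Since $\mathcal N$ has dimension $2d-1$, these vectors form a null set. So the interactions whose potential is nonconstant on every unit segment from $\mathcal N$ are dense. They form an open set by compactness. Finitely many sets $\mathcal N$ cover all $(x,v)$.

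\emph{Critical points.}
Nondegeneracy of all critical points is an open condition, so we prove density. Let $\mathcal W$ be the space of even trigonometric polynomials of a fixed degree. Take the degree large enough that first and second derivatives consistent with evenness can be prescribed at the points $\pm x_{ij}$, for every $x$.

Partition the torus according to which relations $x_{ij}=\pm x_{kl}$ hold, including the relations $x_{ij}=-x_{ij}$. There are finitely many pieces. Each piece $\mathcal S$ is an open subset of a closed subgroup, and its tangent vectors satisfy the corresponding relations $u_{ij}=\pm u_{kl}$.

Let $u\ne0$ be tangent to $\mathcal S$ at $x$, with $u_{ij}\ne0$. Then $x_{ij}\ne-x_{ij}$. Choose $\psi\in\mathcal W$ with gradient $\pm u_{ij}$ at $\pm x_{ij}$, and gradient zero at the other differences. Then $u\cdot\nabla V_\psi(x)>0$. Thus $\psi\mapsto \mathrm d(V_\psi|_{\mathcal S})(x)$ is onto, and
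\[
\mathcal Z=\{(x,\psi)\in\mathcal S\times\mathcal W:\ \mathrm d(V_{\varphi+\psi}|_{\mathcal S})(x)=0\}
\]
is a smooth bundle of affine spaces over $\mathcal S$, of total dimension $\dim\mathcal W$.

On each fiber, the determinant of the full Hessian $\nabla^2V_{\varphi+\psi}(x)$ is a polynomial in $\psi$. It is not identically zero. Indeed, adding a function with gradient zero and Hessian $tI$ at all the differences stays in the fiber, and for $t>0$ it adds the positive definite form $t\sum_{i<j}|u_{ij}|^2$. By Fubini's theorem the determinant vanishes only on a null subset of $\mathcal Z$. The projection of this subset to $\mathcal W$ is null, because the dimensions agree.

Every critical point of $V_{\varphi+\psi}$ is critical for the restriction to its own piece. Hence, for almost every $\psi\in\mathcal W$, all critical points are nondegenerate.

\end{document}
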